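# The adversarial stochastic shortest path problem with an unknown state decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning in an environment made of a small controlled Markov chain and an autonomous part. An adversary chooses the autonomous part and the rewards. Existing regret bounds for this model assume that the learner is told which part is which. Here the learner sees only an unknown invertible encoding of the two, taken from a given class $\Psi$. It does not know the transition probabilities, and it observes only the rewards it collects.

We give an algorithm whose regret in $T$ episodes against any finite policy class $\Pi$ is $\mathrm{poly}(L,n,A)\,(\log(|\Psi||\Pi|T))^{1/3}\,T^{2/3}$. Here $L$ is the episode length, $n$ the number of controlled states per layer and $A$ the number of actions. The bound does not depend on the number of observations, and needs no mixing, reachability or determinism assumption. The exponent $2/3$ is optimal among bounds with polynomial coefficients. If the autonomous part may also affect the transitions, even in a known way, no sublinear bound of this kind exists. If the encoding only hides which coordinates are controlled, regret $\sqrt T$ is attainable in both cases. The results are statistical: the algorithm is not computationally efficient.

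## 1 Introduction

A learner often acts in a world of which it can model only a small part. Even-Dar et al. (2009) proposed treating the remainder as an adversary, and Neu, György and Szepesvári (2012) described the resulting environment as having two components. The first, $x$, is a finite controlled Markov chain with unknown transition probabilities. The second, $y$, is autonomous: the learner has no effect on it, it obeys no stochastic law, and it matters only through the rewards. In an inventory problem, $x$ is the stock and $y$ is the market.

Neu et al. proved regret $\tilde O(\sqrt T)$ when the reward function is revealed after each episode. Jin et al. (2020) obtained this rate from bandit feedback. The minimax dependence on the other parameters is now known up to logarithms (Li and Tsuchiya, 2026; Zhang, 2026).

These results begin after the main modelling decision has been made, because someone has told the learner which part of its input is $x$. This paper asks whether that decision can be left to the learner. The input is a single observation $o=\psi^{-1}(x,y)$. The bijection $\psi$, called the *split*, is known only to lie in a large class. It might select a few of many sensors, change a basis, or be an invertible nonlinear encoder. We want to pay only the logarithm of the size of the class.

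Unknown decompositions have been studied when the autonomous part is a fixed Markov process. Dietterich et al. (2018) search for linear splits. Efroni et al. (2022b) learn an unknown set of controlled coordinates under a reachability assumption. Given only a class of decoders for $x$, Efroni et al. (2022a) handle nearly deterministic dynamics, and Mhammedi et al. (2024) handle stochastic dynamics using resets. In these three guarantees the reward is a fixed function of the controlled state and the action.

Other work uses a known split (Sinclair et al., 2023; Maran et al., 2026). Amortila et al. (2024) treat fixed MDPs whose value functions and density ratios lie in small classes. Liu et al. (2025) give a general framework for partly adversarial problems and apply it to MDPs whose whole observation process is fixed. Table 1 compares the closest guarantees.

| paper | split | autonomous part | rewards | guarantee |
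|---|---|---|---|---|
| Neu et al. (2012) | known | adversarial | adversarial, revealed | $\tilde O(\sqrt T)$ |
| Jin et al. (2020) | known | adversarial | adversarial, bandit | $\tilde O(\sqrt T)$ |
| Efroni et al. (2022a) | decoder class | Markov | fixed | PAC, near determinism |
| Efroni et al. (2022b) | unknown coordinates | Markov | fixed | PAC, reachability |
| Mhammedi et al. (2024) | decoder class | Markov | fixed | PAC, resets |
| this paper | any class of bijections | adversarial | adversarial, bandit | $\tilde O(T^{2/3})$, tight |
| this paper | unknown coordinates | adversarial | adversarial, bandit | $\tilde O(\sqrt T)$, tight |

Table 1: Guarantees for environments with a controlled and an autonomous part. The notation $\tilde O$ hides logarithms.

### 1.1 Contributions

The main result, Theorem 1, is that the two-component model can be learned for *every* finite class of splits. The benchmark policies may react to the autonomous part, as an ordering rule reacts to prices.

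Together with Theorems 2 and 3, this determines the smallest $\alpha$ for which regret $\mathrm{poly}(L,n,A,\ln N)\,T^\alpha$ is attainable, where $N$ is the number of model–policy pairs:

| | $y$ affects only rewards | $y$ also affects transitions |
|---|---|---|
| known split, or unknown coordinates | $1/2$ | $1/2$ |
| arbitrary unknown split | $2/3$ | $1$ |

So the assumption that $y$ acts only through the rewards can be dropped when the split is known, but not when the split is arbitrary and unknown.

The split cannot simply be estimated, since different splits may explain all observations equally well. A policy designed for a wrong split also reads the autonomous part. It may then reach a state often on average, yet miss it in exactly those episodes in which the adversary rewards it. Finally, each hypothesis might be accurate about every policy except its own favourite, and there are too many hypotheses to try them all.

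The analysis uses two ideas.

1. **Exploration certifies itself.** For each hypothesis, sum the largest probabilities of reaching its states. This sum bounds the total success of any rival's reaching policies, separately for every autonomous sequence. For hypotheses that the data cannot tell apart, the bound holds in both directions, so it is nearly tight. A wrong split then explores the true one nearly optimally.
2. **Values transfer one layer at a time.** We evaluate the end of an episode in hindsight with one split, and control the distribution of its beginning with the other. The errors add over the layers.

The outer algorithm is exploration by optimization (Lattimore and Szepesvári, 2020; Lattimore and György, 2021; Foster et al., 2022), run over model–policy pairs as in Liu et al. (2025). The new work is in the exploration scheme and the one-episode inequalities.

Several ingredients have precedents. The sum above is an analogue of Shtarkov's (1987), and Efroni et al. (2022b) also compare candidates by their reaching probabilities. The second idea is related to doubly robust evaluation (Kallus and Uehara, 2020) and hindsight learning (Sinclair et al., 2023).

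## 2 Problem formulation

Let $\mathcal O$ be a finite set of observations and $\mathcal A$ a set of $A$ actions. An episode has layers $l=0,\dots,L-1$ and starts from a fixed observation $o_0$. Let $\mathcal X$ and $\mathcal Y$ be sets with $|\mathcal X|=n$ and $|\mathcal O|=n|\mathcal Y|$. We omit the layer index of a map when it is clear.

- A **split** is a sequence of bijections $\psi_l=(\phi_l,\chi_l):\mathcal O\to\mathcal X\times\mathcal Y$.
- A **model** is a split together with distributions $P_l(\cdot\mid o,a)$ on $\mathcal X$. It is **separated** if these depend on $o$ only through $x=\phi(o)$. We then write $P_l(\cdot\mid x,a)$.
- A **scenario** $z$ consists of $y_1,\dots,y_{L-1}\in\mathcal Y$ and reward functions $r_0,\dots,r_{L-1}:\mathcal X\times\mathcal A\to[0,1]$.
- A **policy** is a sequence of maps $\pi_l:\mathcal O\to\mathcal A$.

The true model is fixed. Before episode $t$ the adversary picks a scenario $z_t$, which may depend on earlier episodes. The episode starts at $(x_0,y_0)=\psi(o_0)$. In layer $l$ the learner sees $o_l=\psi^{-1}(x_l,y_l)$, chooses $a_l$, and receives and observes $r_l(x_l,a_l)$. If $l<L-1$, the next state is $x_{l+1}\sim P_l(\cdot\mid o_l,a_l)$.

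The learner knows a finite class $\mathcal H$ containing the true model, and a finite policy class $\Pi$. Put $N=|\mathcal H||\Pi|$, repeating an element if necessary so that $N\ge2$. Arbitrary unknown transition probabilities will be handled by discretization. With $V(\pi,z)$ the expected total reward of $\pi$ in scenario $z$, the regret is

$$
\mathfrak R_T=\max_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\Big(V(\pi,z_t)-\text{reward collected in episode }t\Big).
$$

A separated model with a known split and $|\mathcal Y|=1$ gives the bandit version of the problem of Neu et al. (2012).

We call $\mathcal H$ a **coordinate class** if $\mathcal O=\mathcal O_1\times\dots\times\mathcal O_d$ and each of its splits is $o\mapsto(o_I,o_{I^c})$, for a set $I$ that is the same in all layers. In this case let

$$
\bar n=\max_I\prod_{i\in I}(1+|\mathcal O_i|).
$$

If every $|\mathcal O_i|\ge2$, then $\bar n\le n^{\log_23}$. A known split gives a coordinate class with $\bar n=n+1$, after recoding observations as pairs.

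## 3 Tools for comparing splits

A *hypothesis* is an element $\theta=(\psi_\theta,P_\theta,\pi_\theta)$ of $\Theta=\mathcal H\times\Pi$. An *environment* $M_\theta$ is the model of $\theta$ together with a random scenario whose rewards are in $\{0,1\}$. The scenario is independent of the transition noise and of the learner's randomization. We write $b_l$ for the reward observed in layer $l$.

A *design* $\mathsf D$ draws a label from a finite set, and then follows a possibly randomized policy determined by the label. Its *outcome* is the label together with all observations, actions and rewards. In $M_\theta$, we write $M_\theta^{\mathsf D}$ for the law of the outcome, $\mathbb E^{\mathsf D}_\theta$ and $\mathbb P^{\mathsf D}_\theta$ for expectation and probability, and $V_\theta(\mathsf D)$ for the expected total reward. The design $\mathsf D\circ_l\mathsf D'$ uses $\mathsf D$ before layer $l$ and an independent draw of $\mathsf D'$ from layer $l$ on.

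Let $\mathbf u_l=(o_0,a_0,\dots,o_l)$ be the *prefix*, which omits rewards. Its probability depends on the scenario only through $y_{1:l}=(y_1,\dots,y_l)$. So the scenario has the same law given $\mathbf u_l$ as given $y_{1:l}$. This has the following consequence.

> **(M)** If an independent design is followed from layer $l$ on, the law of the rest of the episode depends on $\mathbf u_l$ only through $\sigma_l=(x_l,y_{1:l})$.

If $y_{1:l}$ has probability zero, fix any law on the scenarios that begin with $y_{1:l}$. Conditional laws are then defined, and (M) holds, for every prefix.

We use the Hellinger distance $h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. It does not increase under marginalization, and it satisfies $\mathrm{TV}\le h$ and $h^2\le\mathrm{KL}$. The next two lemmas are standard, and are proved in Appendix B. The second is the decoupling step used in analyses of posterior sampling and coverability (Russo and Van Roy, 2016; Xie et al., 2023).

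**Lemma 1.** *Let $(U,S)$ have law $p$ or $p'$, and let $K,K'$ be any versions of the conditional laws of $S$ given $U$. Then $\mathbb E_{p'}[\mathrm{TV}(K,K')^2]\le4h^2(p,p')$. In particular, the two conditional means of a $[0,B]$-valued variable differ by at most $2Bh(p,p')$ in $L_2(p')$.*

**Lemma 2.** *Let $i,i'$ be independent and identically distributed indices. Let $\mu_i$ be measures on a finite set with $\mu_i(s)\le w(s)$ and $\sum_sw(s)\le W$. Then, for any functions $f_i$,*

$$
\mathbb E\,\mu_i(f_i)\le\sqrt{W\,\mathbb E\,\mu_{i'}(f_i^2)} .
$$

## 4 The algorithm: follow the sampled split

The algorithm, "follow the sampled split" (FSS), keeps a distribution $q$ over hypotheses. With probability $1-\gamma$ it runs the design $\mathsf S$, which draws $\tau\sim q$ and follows $\pi_\tau$. With probability $\gamma$ it runs a uniformly chosen experiment from Section 4.1. We call this mixture $\mathsf D_\gamma(q)$. Its label records which component was used, together with that component's labels.

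> **Algorithm 1 (FSS).**
>
> **Input:** $\mathcal H$, $\Pi$, $T$, exploration rate $\gamma\in[0,1]$, learning rate $\eta>0$.
>
> **Initialization:** $q_1$ is uniform on $\Theta$.
>
> **For** $t=1,\dots,T$:
> 1. Compute a rule $\hat q_t$ minimizing (2) for $q=q_t$.
> 2. Run $\mathsf D_\gamma(q_t)$. Replace each observed reward $r$ by an independent Bernoulli($r$) variable, and call the resulting outcome $\omega_t$.
> 3. Set $q_{t+1}=\hat q_t(\cdot\mid\omega_t)$.

The main result follows. Constants and parameter settings are given in Appendix A.

**Theorem 1.** *Let $\Psi$ be any finite class of splits. Suppose the true model is separated, with split in $\Psi$ and arbitrary unknown transition probabilities. Then, for suitable $\mathcal H,\gamma,\eta$, FSS satisfies*

$$
\mathfrak R_T=\tilde O\Big(L^{10/3}n^{7/3}A\,\big(\ln(|\Psi||\Pi|)+Ln^2A\big)^{1/3}\,T^{2/3}\Big).
$$

In the next theorem $L,n,A$ and $\ln N$ are all $O(\log T)$. So no bound with a polynomial coefficient can improve the exponent in Theorem 1, or remain sublinear without separation.

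**Theorem 2.** *Let $T\ge23$, $L=\lceil\log_2T\rceil+4$ and $n=8L$.*

*(a) There are a class of separated models and a policy class, with $A=n$ and $\ln N\le2L$, such that every learner has $\mathfrak R_T\ge T^{2/3}/64$ for some model and adversary.*

*(b) There are a class of models and a class of open-loop policies, with $A=2$ and $\ln N\le2L$, such that every learner has $\mathfrak R_T\ge T/8$ for some model and adversary.*

*In both cases the scenarios are i.i.d., and the next controlled state is a known function of the observation and the action.*

For coordinate classes neither separation nor forced exploration is needed.

**Theorem 3.** *For any coordinate class, FSS with $\gamma=0$ and suitable $\eta$ satisfies*

$$
\mathfrak R_T\le56L^2\sqrt{\bar nAT\ln N}.
$$

The exponent $1/2$ is already necessary for two-armed bandits (Auer et al., 2002).

### 4.1 The experiments

The experiments are needed only for separated models. For $l\le j$, let $v_\theta^{l,j}(x,g)$ be the largest probability, under $P_\theta$, of moving from $x$ in layer $l$ to $g$ in layer $j$:

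$$
v_\theta^{j,j}(x,g)=\mathbb 1\{x=g\},\qquad
v_\theta^{l,j}(x,g)=\max_a\sum_{x'}P_{\theta,l}(x'\mid x,a)\,v_\theta^{l+1,j}(x',g). \tag{1}
$$

In each layer $l<j$, the policy $\rho_{\theta,j,g}$ takes a maximizing action for $x=\phi_\theta(o_l)$.

The design $\mathsf U$ takes independent uniform actions. The design $\mathsf R_j$ draws $\tau\sim q$ and an independent uniform $g\in\mathcal X$. It follows $\rho_{\tau,j,g}$ before layer $j$, and takes uniform actions from layer $j$ on. We say that it **hits** if $\phi_\tau(o_j)=g$. The experiments are

$$
\mathsf R_l\circ_l\mathsf R_j\circ_i\mathsf U\quad(l\le i\le j),
\qquad\qquad
\mathsf R_l\circ_{l+1}\mathsf R_j\quad(l<j).
$$

There are at most $L^3$ of them. The first family contains $\mathsf R_l\circ_l\mathsf R_j$ (take $i=j$), and hence $\mathsf R_j$ itself (take $l=0$).

### 4.2 The update

An *update rule* assigns to each outcome $\omega$ a distribution $\hat q(\cdot\mid\omega)\ge q/2$ on $\Theta$. Write $\mathsf D=\mathsf D_\gamma(q)$. Let the subscript $\theta,z$ denote the environment with model $\theta$ and a fixed scenario $z$ with binary rewards. FSS minimizes

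$$
\Phi(\hat q)=\max_{\theta,z}\Big\{V_{\theta,z}(\pi_\theta)-V_{\theta,z}(\mathsf D)-\frac1\eta\,\mathbb E^{\mathsf D}_{\theta,z}\ln\frac{\hat q(\theta\mid\omega)}{q(\theta)}\Big\}. \tag{2}
$$

This is a finite convex program in known quantities, although it is exponentially large. It asks that whenever a hypothesis is true and the learner suffers regret against its policy, the weight of that hypothesis should grow.

## 5 Analysis

Fix $q$ and one environment $M_\theta$ for each hypothesis. Angle brackets denote the average over independent $\theta,\theta'\sim q$. Define

$$
\epsilon(\mathsf D)=\big\langle h^2(M_\theta^{\mathsf D},M_{\theta'}^{\mathsf D})\big\rangle^{1/2}.
$$

The first lemma reduces the problem to a single episode. It is a variant of the reductions cited in Section 1.1, and is proved in Appendix C.

**Lemma 3.** *Let $\alpha\ge0$ and $\Gamma\ge L$. Suppose that for every $q$ and every family $(M_\theta)$, the design $\mathsf D=\mathsf D_\gamma(q)$ satisfies*

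$$
\langle V_\theta(\pi_\theta)-V_\theta(\mathsf D)\rangle\le\alpha+\Gamma\,\epsilon(\mathsf D).
$$

*Then FSS with $\eta=\sqrt{(\ln N)/T}/(4\Gamma)$ has $\mathfrak R_T\le\alpha T+8\Gamma\sqrt{T\ln N}$.*

Exchanging $\theta$ and $\theta'$ gives

$$
\langle V_\theta(\pi_\theta)-V_\theta(\mathsf S)\rangle=\langle V_\theta(\pi_\theta)-V_{\theta'}(\pi_\theta)\rangle. \tag{3}
$$

We must therefore show that a hypothesis does not overrate its own policy, using only data collected independently of that hypothesis.

In Lemmas 4–6 all models are separated, and $\epsilon$ is the largest $\epsilon(\mathsf E)$ over the experiments $\mathsf E$. Consider the model of $\theta$ with a fixed scenario $z$. Start from $x$ in layer $l$, run $\mathsf R_j$, and define

$$
s_\theta^{l,j}(x,x',z)=n\,\mathbb P\,[\,x_j=x'\text{ and }\mathsf R_j\text{ hits}\,].
$$

The observation attached to $x'$ in layer $j$ is fixed by $z$. So for each $\tau$ there is exactly one target $g$ for which arriving at $x'$ is a hit, and this target has probability $1/n$. With $z$ fixed, $\rho_{\tau,j,g}$ is a state-feedback policy for $P_\theta$. Therefore

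$$
s_\theta^{l,j}(x,x',z)\le v_\theta^{l,j}(x,x')\qquad\text{for every }z. \tag{4}
$$

Define the *deficit*

$$
\delta_\theta^{l,j}(x,z)=\sum_{x'}\big(v_\theta^{l,j}(x,x')-s_\theta^{l,j}(x,x',z)\big).
$$

Every term is nonnegative. Thus poor exploration in one scenario cannot be offset by good exploration in another.

**Lemma 4.** *Let $\kappa=2Ln^{3/2}A^{1/2}$. For all $l\le j$,*

$$
\big\langle\mathbb E_\theta^{\mathsf R_l}\,\delta_\theta^{l,j}(x_l,z)\big\rangle\le\kappa\epsilon .
$$

*Proof.* Fix $\theta'$ and $l\le i<j$. For a pair $(\theta,g)$, put $F=v_\theta^{i+1,j}(\phi_\theta(o_{i+1}),g)\in[0,1]$ and

$$
e^i_{\theta,g}=v_\theta^{i,j}(\phi_\theta(o_i),g)-\mathbb E_{\theta'}\big[F\mid\mathbf u_i,\ a_i=\rho_{\theta,j,g}(o_i)\big].
$$

By (1), the first term is the mean of $F$ in $M_\theta$ under the same conditioning. The action $a_i$ is uniform in the experiment $\mathsf E=\mathsf R_l\circ_l\mathsf R_j\circ_i\mathsf U$. So Lemma 1 gives

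$$
\mathbb E_{\theta'}^{\mathsf E}\big[(e^i_{\theta,g})^2\big]\le4A\,h^2(M_\theta^{\mathsf E},M_{\theta'}^{\mathsf E}).
$$

By (M), $e^i_{\theta,g}$ is a function of $\sigma_i=(x_i,y_{1:i})$, computed with the split of $\theta'$. Let $\mu_{\theta,g}$ be the law of $\sigma_i$ in $M_{\theta'}$ under $\mathsf R_l\circ_l\rho_{\theta,j,g}$. Then $\mu_{\theta,g}(x,y_{1:i})\le\mathbb P_{\theta'}[y_{1:i}]$, and these bounds sum to $n$.

The average of $\mu_{\theta,g}$ over $\theta\sim q$ and uniform $g$ is the law of $\sigma_i$ under $\mathsf E$. Apply Lemma 2 with index $(\theta,g)$, and then Jensen's inequality over $\theta'$:

$$
\Big\langle\frac1n\sum_g\mu_{\theta,g}(e^i_{\theta,g})\Big\rangle\le2\sqrt{nA}\,\epsilon .
$$

The sum over $i=l,\dots,j-1$ telescopes. With $Z_\theta(o)=\sum_gv_\theta^{l,j}(\phi_\theta(o),g)$, we get

$$
\big\langle\mathbb E_{\theta'}^{\mathsf R_l}Z_\theta(o_l)\big\rangle-n\big\langle\mathbb P_{\theta'}^{\mathsf R_l\circ_l\mathsf R_j}[\mathsf R_j\text{ hits}]\big\rangle\le2(L-1)n^{3/2}A^{1/2}\epsilon .
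$$

Since $Z_\theta\in[0,n]$, replacing $\mathbb E_{\theta'}$ by $\mathbb E_\theta$ in the first term changes it by at most $n\epsilon$. Each term then involves a single hypothesis. Renaming $\theta'$ as $\theta$ in the second term turns the left side into the average deficit. $\square$

The case $l=0$ shows that the reaching designs cover every other design, jointly in the state and the scenario. Write $\bar\delta_{\theta,l}=\mathbb E_\theta\,\delta_\theta^{0,l}(x_0,z)$, so that $\langle\bar\delta_{\theta,l}\rangle\le\kappa\epsilon$.

**Lemma 5.** *For every $\theta$, every design $\mathsf D$, and every function $f$ with values in $[0,B]$,*

$$
\mathbb E_\theta^{\mathsf D}f(x_l,z)\le n\,\mathbb E_\theta^{\mathsf R_l}f(x_l,z)+B\,\bar\delta_{\theta,l}.
$$

*Proof.* Given $z$, the design $\mathsf D$ reaches $x$ in layer $l$ with probability at most $v_\theta^{0,l}(x_0,x)$. Write this number as $s+(v-s)$, where $s=s_\theta^{0,l}(x_0,x,z)\le n\,\mathbb P_\theta^{\mathsf R_l}[x_l=x\mid z]$. By (4), $v-s\ge0$. Multiply by $f(x,z)$, sum over $x$, and average over $z$. $\square$

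We can now transfer the value of a policy from one split to another.

**Lemma 6.** $\ \langle V_\theta(\pi_\theta)-V_{\theta'}(\pi_\theta)\rangle\le11L^3n^{7/2}A^{3/2}\,\epsilon$.

*Proof.* Put $c=11Ln^{7/2}A^{3/2}$. We show that the rewards of layer $j$ contribute at most $(j+1)c\epsilon$. Summing over $j$ then proves the lemma. Fix $j,\theta,\theta'$ and write $\pi=\pi_\theta$.

*A hindsight estimate.* Let $p^l(x,x';y_{l:j-1})$ be the probability that $\pi$ moves from $x$ in layer $l$ to $x'$ in layer $j$, in the model of $\theta$ with the given autonomous states. It is at most $v_\theta^{l,j}(x,x')$. For an episode that follows $\mathsf R_j$ from layer $l\le j$, define

$$
G_l=nA\;\mathbb 1\{\mathsf R_j\text{ hits},\ a_j=\pi(o_j)\}\;
\frac{p^l\big(\phi_\theta(o_l),\phi_\theta(o_j);\chi_\theta(o_l),\dots,\chi_\theta(o_{j-1})\big)}{v_\theta^{l,j}\big(\phi_\theta(o_l),\phi_\theta(o_j)\big)}\;b_j ,
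$$

with $0/0=0$. In every environment, $G_l\in[0,nA]$ and its conditional mean given $\mathbf u_l$ is at most $n$. It uses nothing observed before layer $l$.

Let $W_l(x,z)$ be the expected layer-$j$ reward of $\pi$, started from $x$ in layer $l$ in the model of $\theta$. In that model, the mean of $G_l$ given $x_l=x$ and $z$ is

$$
\sum_{x'}\frac{s_\theta^{l,j}(x,x',z)}{v_\theta^{l,j}(x,x')}\,p^l(x,x';y_{l:j-1})\,r_j\big(x',\pi(\psi_\theta^{-1}(x',y_j))\big).
$$

Without the first factor, this sum would be $W_l(x,z)$. By (4) and $p^l\le v_\theta^{l,j}$, it equals

$$
W_l(x,z)-\beta_l(x,z),\qquad\text{where }\ 0\le\beta_l\le\min\{1,\delta_\theta^{l,j}\}. \tag{5}
$$

*Interpolation.* Let $J_l=\mathbb E_{\theta'}^{\pi\circ_l\mathsf R_j}G_l$. Then $J_j$ is exactly the expected layer-$j$ reward of $\pi$ in $M_{\theta'}$. The corresponding reward in $M_\theta$ is $\mathbb E_\theta W_0(x_0,z)$. Comparing the two environments on the experiment $\mathsf R_j$ and using (5) gives

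$$
\langle\mathbb E_\theta W_0(x_0,z)-J_0\rangle\le(\kappa+nA)\epsilon\le c\epsilon .
$$

It remains to prove that $\langle J_l-J_{l+1}\rangle\le c\epsilon$ for $l<j$.

*One layer.* Given a prefix $\mathbf u_l$, take the mean of $G_l$ when continuing with $\mathsf R_j$. Subtract the mean of $G_{l+1}$ when first playing $\pi(o_l)$ and then continuing with $\mathsf R_j$. Call the result $D(\mathbf u_l)$ in $M_\theta$ and $D'(\mathbf u_l)$ in $M_{\theta'}$.

We have $J_l-J_{l+1}=\mathbb E^\pi_{\theta'}D'$ and $D'\le n$. By (M), $D'$ is a function of the state $x_l$ and the scenario of $M_{\theta'}$. Lemma 5, applied to its positive part, gives

$$
\langle J_l-J_{l+1}\rangle\le n\big\langle\mathbb E_{\theta'}^{\mathsf R_l}(D')_+\big\rangle+n\kappa\epsilon. \tag{6}
$$

Next apply Lemma 1 to the two terms of $D'-D$, using the experiments $\mathsf R_l\circ_l\mathsf R_j$ and $\mathsf R_l\circ_{l+1}\mathsf R_j$. In the second experiment $a_l$ is uniform, so restricting to $a_l=\pi(o_l)$ costs a factor $\sqrt A$. Hence

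$$
\big\langle\mathbb E_{\theta'}^{\mathsf R_l}|D'-D|\big\rangle\le(2nA+2nA^{3/2})\epsilon\le4nA^{3/2}\epsilon. \tag{7}
$$

In $M_\theta$, the mean of $W_{l+1}$ after playing $\pi(o_l)$ is $W_l$, for every scenario. So (5) gives

$$
D(\mathbf u_l)\le\bar\beta(\mathbf u_l):=\mathbb E_\theta\big[\beta_{l+1}(x_{l+1},z)\mid\mathbf u_l,\ a_l=\pi(o_l)\big]\in[0,1].
$$

Changing the law of the prefix from $M_{\theta'}$ to $M_\theta$, and then using Lemmas 5 and 4, we obtain

$$
\big\langle\mathbb E_{\theta'}^{\mathsf R_l}\bar\beta\big\rangle\le\epsilon+\big\langle\mathbb E_\theta^{\mathsf R_l\circ_l\pi}\beta_{l+1}(x_{l+1},z)\big\rangle\le\epsilon+(n+1)\kappa\epsilon. \tag{8}
$$

Since $(D')_+\le|D'-D|+\bar\beta$, inequalities (6)–(8) yield

$$
\langle J_l-J_{l+1}\rangle\le\big(4n^2A^{3/2}+n+n(n+2)\kappa\big)\epsilon\le c\epsilon .\qquad\square
$$

For coordinate classes, the data from $\mathsf S$ alone suffice. Any coordinate outside the intersection of two candidate sets is autonomous under at least one of them. If the data support both, then the learner has little influence on any such coordinate. The details are in Appendix D.

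**Lemma 7.** *For any coordinate class,*

$$
\langle V_\theta(\pi_\theta)-V_{\theta'}(\pi_\theta)\rangle\le7L^2\sqrt{\bar nA}\;\epsilon(\mathsf S).
$$

## 6 Conclusions and future work

A learner does not need to be told which part of its environment is Markovian. A finite class of candidate splits suffices, at logarithmic cost, provided that the autonomous part acts only through the rewards. For arbitrary splits this proviso cannot be dropped, and the optimal exponent is $2/3$. For coordinate splits the exponent stays at $1/2$.

Several questions are not settled here.

- The proofs use both halves of each bijection. They do not apply to a class that contains only decoders for $x$.
- Theorem 2(a) uses benchmark policies that react to $y$. Against policies that depend only on $x$, we know only that the exponent for arbitrary splits lies in $[1/2,2/3]$.
- The polynomial factors have not been optimized.
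- The update (2) is not efficient. An algorithm that uses an optimization oracle for $\Psi$ would be valuable.

## A The detailed bounds

**Theorem 4.** *Suppose all models in $\mathcal H$ are separated. Set*

$$
\gamma=\min\Big\{1,\ 16\Big(\frac{L^7n^7A^3\ln N}{T}\Big)^{1/3}\Big\},\qquad
\Gamma=\frac{11L^{9/2}n^{7/2}A^{3/2}}{\sqrt\gamma},
$$

*and choose $\eta$ as in Lemma 3. Then*

$$
\mathfrak R_T\le38\,L^{10/3}n^{7/3}A\,(\ln N)^{1/3}\,T^{2/3}.
$$

*Proof.* If $\gamma=1$, the bound exceeds $LT$ and there is nothing to prove. Otherwise let $\mathsf D=\mathsf D_\gamma(q)$. The outcome identifies the component that was used, so squared Hellinger distance averages over the components. This gives $\epsilon(\mathsf D)^2\ge\gamma\epsilon^2/L^3$.

Also $V_\theta(\mathsf D)\ge V_\theta(\mathsf S)-\gamma L$. By (3) and Lemma 6, the condition of Lemma 3 holds with $\alpha=\gamma L$ and the stated $\Gamma$. The two terms of its bound contribute the constants $16$ and $22$. $\square$

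*Proof of Theorem 1.* Let $m=nL^2T^2$. Let $\mathcal H$ consist of the separated models with split in $\Psi$ whose transition probabilities are multiples of $1/m$. Then

$$
\ln N\le\ln(|\Psi||\Pi|)+Ln^2A\ln(m+1).
$$

Some model in $\mathcal H$ has the true split, and each of its transition distributions is within total variation $(LT)^{-2}$ of the true one. Couple the whole interaction in the two models, including the adversary. The runs differ with probability at most $1/(LT)$, and in that case their regrets differ by at most $2LT$. When the runs agree, the total values of a benchmark policy differ by at most $TL^2(LT)^{-2}\le1$. So the bound of Theorem 4 holds for the true model, with $3$ added. $\square$

*Proof of Theorem 3.* By (3) and Lemma 7, Lemma 3 applies with $\alpha=0$ and $\Gamma=7L^2\sqrt{\bar nA}$. $\square$

The same discretization applies to separated coordinate models. If $k$ of the $d$ coordinates are controlled, then $\ln|\Psi|\le k\ln d$.

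## B Proofs of Lemmas 1 and 2

For Lemma 1, let $p_U,p'_U$ be the marginals of $U$. The triangle inequality gives

$$
\big(\mathbb E_{p'}h^2(K,K')\big)^{1/2}=h(p'_UK,p'_UK')\le h(p'_U,p_U)+h(p,p')\le2h(p,p').
$$

Now use $\mathrm{TV}\le h$.

For Lemma 2, put $\bar\mu=\mathbb E\mu_i$ and restrict to its support. By Cauchy–Schwarz,

$$
\mathbb E\,\mu_i(f_i)\le\Big(\sum_s\frac{\mathbb E\,\mu_i(s)^2}{\bar\mu(s)}\Big)^{1/2}\big(\mathbb E\,\bar\mu(f_i^2)\big)^{1/2}.
$$

Finally, $\mathbb E\,\mu_i(s)^2\le w(s)\bar\mu(s)$. $\square$

## C Proof of Lemma 3

Each $q_t$ has full support, because $q_{t+1}\ge q_t/2$. Fix such a $q$. The update rules form a compact convex set, and each of the finitely many expressions in (2) is continuous and convex in $\hat q$. By the minimax theorem, it suffices to choose $\hat q$ after fixing a distribution $\nu$ over pairs $(\theta,z)$.

Let $p$ be the marginal of $\nu$ on $\Theta$. Let $M_\theta$ use the conditional law of $z$ given $\theta$, chosen arbitrarily if $p(\theta)=0$. Put $Q_\theta=M_\theta^{\mathsf D}$ and $\bar Q=\sum_\theta p(\theta)Q_\theta$. Write $pQ$, $qQ$ and $q\bar Q$ for the corresponding joint laws of $(\theta,\omega)$, and let $\lambda=h(pQ,q\bar Q)$.

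Choose $\hat q(\cdot\mid\omega)$ to be the average of $q$ and the posterior under $pQ$, with $\hat q=q$ on outcomes of probability zero. Concavity of the logarithm gives

$$
\mathbb E_\nu\ln\frac{\hat q(\theta\mid\omega)}{q(\theta)}\ge\tfrac12\mathrm{KL}(pQ\,\|\,q\bar Q)\ge\tfrac12\lambda^2 .
$$

We also have $h(p,q)\le\lambda$, and so $h(qQ,q\bar Q)\le2\lambda$. The mean squared distance between two independent copies of a random vector is at most twice its mean squared distance from any fixed vector. Applied to $\sqrt{Q_\theta}$, this gives $\epsilon(\mathsf D)^2\le8\lambda^2$.

The regret of one episode lies in $[-L,L]$. Its average under $\nu$ is therefore at most

$$
\alpha+\Gamma\epsilon(\mathsf D)+2L\,\mathrm{TV}(p,q)\le\alpha+5\Gamma\lambda .
$$

It follows that

$$
\min_{\hat q}\Phi(\hat q)\le\alpha+\sup_{\lambda}\Big(5\Gamma\lambda-\frac{\lambda^2}{2\eta}\Big)=\alpha+\frac{25}2\eta\Gamma^2 .
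$$

Let $\theta^*$ consist of the true model and any $\pi\in\Pi$. After the Bernoulli replacement, $z_t$ acts as a mixture of binary scenarios with the same expected rewards. So the expected regret against $\pi$ in episode $t$ is at most

$$
\alpha+\frac{25}2\eta\Gamma^2+\frac1\eta\,\mathbb E\ln\frac{q_{t+1}(\theta^*)}{q_t(\theta^*)} .
$$

The logarithms sum to at most $\ln N$. Substituting $\eta$ completes the proof. $\square$

## D Proof of Lemma 7

Fix $\theta'$, with coordinate set $I'$. For $C\subseteq I'$, let $q(C)$ be the probability that $I_\theta\cap I'=C$, and put $n_C=\prod_{i\in C}|\mathcal O_i|$. Fix $C$ with $q(C)>0$. Let $\mathbb E_C$ average over independent $\theta,\tau$ drawn from $q$ conditioned on this event, and put

$$
\epsilon_C^2=\mathbb E_C\,h^2(M_\theta^{\pi_\tau},M_{\theta'}^{\pi_\tau}).
$$

*A common state.* Let $e_l$ be the part of $o_l$ outside $C$, and let $S_l=(e_{1:l},o_{l,C},a_l)$. This variable determines $o_l$, $a_l$ and the autonomous histories of both $\theta$ and $\theta'$. By (M), the law of $(b_l,o_{l+1})$ given $(\mathbf u_l,a_l)$ is a function of $S_l$ in both environments. In the last layer we omit $o_{l+1}$.

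Let $f_{\theta,l}(S_l)$ be the total variation distance between these two laws. Let $\mu_{\tau,l}$ be the law of $S_l$ under $\pi_\tau$ in $M_{\theta'}$. Lemma 1 gives

$$
\mathbb E_C\,\mu_{\tau,l}(f_{\theta,l}^2)\le4\epsilon_C^2. \tag{9}
$$

*The coordinates outside $C$ are nearly uncontrolled.* The variable $e_{l+1}$ consists of the coordinates outside $I'$ and those in $I'\setminus C$. In $M_{\theta'}$ these two parts are conditionally independent given $(\mathbf u_l,a_l)$, and the law of the first depends only on $e_{1:l}$. In $M_\theta$ the second part is autonomous, so its conditional law there depends only on $e_{1:l}$.

Let $\Lambda_\theta$ be the law on sequences $e_{1:L-1}$ whose transitions are the products of these two conditional laws. Let $\lambda_\tau$ be the actual law of the sequence under $\pi_\tau$ in $M_{\theta'}$. Maximal coupling at each step shows that

$$
\mathrm{TV}(\lambda_\tau,\Lambda_\theta)\le\sum_l\mu_{\tau,l}(f_{\theta,l}).
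$$

Put $\Lambda=\mathbb E_C\Lambda_\theta$. Convexity and (9) give $\mathbb E_C\mathrm{TV}(\lambda_\tau,\Lambda)\le2L\epsilon_C$.

*Stopping.* Run $\pi_\tau$ in $M_{\theta'}$. Let $k_\tau$ be the first layer $l$ with $\lambda_\tau(e_{1:l})>2\Lambda(e_{1:l})$, or $L$ if there is none. The event $\{k_\tau<L\}$ is a disjoint union of cylinders that satisfy this inequality. Hence

$$
\mathbb P[k_\tau<L]\le2\,\mathrm{TV}(\lambda_\tau,\Lambda).
$$

Let $\tilde\mu_{\tau,l}$ be the restriction of $\mu_{\tau,l}$ to $\{k_\tau>l\}$. It is bounded pointwise by $2\Lambda(e_{1:l})$, and these bounds sum to at most $2n_CA$. Lemma 2 and (9) give

$$
\mathbb E_C\,\tilde\mu_{\theta,l}(f_{\theta,l})\le2\sqrt{2n_CA}\,\epsilon_C .
$$

*Comparing values.* In each of $M_\theta$ and $M_{\theta'}$, follow $\pi_\theta$ and draw $(b_l,o_{l+1})$ from its conditional law given $S_l$. This preserves the law of the observations and the mean of every reward. Couple the two runs maximally at each step. They differ with probability at most $\mathbb P[k_\theta<L]+\sum_l\tilde\mu_{\theta,l}(f_{\theta,l})$. Therefore

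$$
\mathbb E_C\big[V_\theta(\pi_\theta)-V_{\theta'}(\pi_\theta)\big]\le L^2\big(4+2\sqrt{2n_CA}\big)\epsilon_C\le7L^2\sqrt{n_CA}\,\epsilon_C .
$$

Multiply by $q(C)$, sum over $C$, and apply Cauchy–Schwarz using

$$
\sum_{C\subseteq I'}n_C\le\bar n,\qquad
\sum_Cq(C)^2\epsilon_C^2\le\mathbb E_{\theta\sim q}\,h^2(M_\theta^{\mathsf S},M_{\theta'}^{\mathsf S}).
$$

Averaging over $\theta'$ with Jensen's inequality completes the proof. $\square$

## E Proof of Theorem 2

The construction combines a hidden combination lock, as in lower bounds for agnostic reinforcement learning (e.g., Krishnamurthy et al., 2025), with a costly informative action (Cesa-Bianchi et al., 2006). Here the lock is hidden in the choice of split.

**Part (a).** Let $\mathcal X=\mathcal A=\mathbb Z_n$ and $x_{l+1}=a_l$. An observation is $o=(x,c^0,c^1)\in\mathbb Z_n^3$, where $c^0,c^1$ are two suggested moves. Let $o_0=(0,0,0)$.

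For each string $\theta=(\theta_1,\dots,\theta_{L-2})\in\{0,1\}^{L-2}$, put $\theta_0=\theta_{L-1}=0$ and define

$$
\phi_{\theta,l}(o)=x,\qquad
\chi_{\theta,l}(o)=(\xi,\zeta)=(c^{\theta_l}-x,\ c^{1-\theta_l}),\qquad
\pi_{\theta,l}(o)=c^{\theta_l}.
$$

These are the splits and the policies. There are $2^{L-2}\ge4T$ of each.

In environment $\theta$, the adversary draws the pairs $(\xi_l,\zeta_l)$, $l\ge1$, independently and uniformly. Put $w_0=0$ and $w_{l+1}=w_l+\xi_l$, which is the path of $\pi_\theta$. Let

$$
E=\{\zeta_l\ne w_{l+1}\text{ for all }1\le l\le L-2\},\qquad\text{so that }\ \mathbb P[E^c]\le L/n=1/8 .
$$

Before the last layer, the reward is $\mathbb 1\{a\in\{x+\xi_l,\zeta_l\}\}$. In the last layer it is Bernoulli with mean $\frac12+\Delta\,\mathbb 1\{E,\ x=w_{L-1}\}$, where $\Delta=T^{-1/3}/4$.

Call an episode *clean* if every action before the last layer is a suggested move. Call it *$\theta$-winning* if, when it is decoded with $\chi_\theta$, the event $E$ holds and $x_{L-1}=w_{L-1}$.

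A clean episode is $\theta$-winning for at most one $\theta$. To see this, suppose that $E$ holds and $x_l\ne w_l$ for some $l\ge1$. Both suggestions, $x_l+\xi_l$ and $\zeta_l$, then differ from $w_{l+1}$, so the episode cannot return to the path. A clean winning episode thus has $x_l=w_l$ throughout. Hence $x_{l+1}=c_l^{\theta_l}\ne c_l^{1-\theta_l}$ for $1\le l\le L-2$, which determines $\theta$.

In every environment, the suggestions in layers $l\ge1$ are uniform given the past. The rewards before the last layer are the same function of the observation and action. Let $\mathbb P_0$ be the law of the interaction when $\Delta$ is replaced by $0$; it does not depend on $\theta$. The law $\mathbb P_\theta$ differs from it only in the last reward of $\theta$-winning episodes.

Let $K$ count the episodes that are not clean, $N_E$ those in which $E$ holds, and $N_\theta$ those that are $\theta$-winning. In environment $\theta$, the regret is at least the mean of

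$$
R=K+\Delta(N_E-N_\theta),
$$

and both terms are nonnegative. By Markov's inequality, $\mathbb P_\theta[N_E<T/2]\le1/4$.

Put $B=\lfloor T^{2/3}/8\rfloor$, so that $B\ge T^{2/3}/16$ and $2B\le T/4$. Stop the interaction when the number of episodes that are not clean, or the number of clean $\theta$-winning episodes, first reaches $B$. Let $F_\theta$ be the event that it stops for the second reason.

Each clean episode wins for at most one string, so $\sum_\theta\mathbb P_0[F_\theta]\le T$. Fix $\theta$ with $\mathbb P_0[F_\theta]\le1/4$.

At most $2B$ winning episodes occur up to the stop. Each contributes $-\frac12\ln(1-4\Delta^2)\le4\Delta^2$ to the divergence $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\theta)$ of the stopped interaction. The total is at most $8B\Delta^2\le1/16$. Pinsker's inequality now gives $\mathbb P_\theta[F_\theta]\le1/2$.

Outside $F_\theta$, either $K\ge B$ or $N_\theta\le2B$. So, with probability at least $1/4$,

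$$
R\ge\min\{B,\ \Delta(T/2-2B)\}\ge T^{2/3}/16 .
$$

This proves (a).

**Part (b).** Keep the observations and the splits, but let $\mathcal A=\{0,1\}$ and $x_{l+1}=c_l^{a_l}$. The policy $\pi_\theta$ now plays $a_l=\theta_l$. Use zero rewards before the last layer, and take $\Delta=1/2$.

Every move is a suggested move, so every episode wins for at most one $\theta$. Choose $\theta$ for which the $\mathbb P_0$-probability of any $\theta$-winning episode is at most $T/2^{L-2}\le1/4$. This probability is the same under $\mathbb P_\theta$, because the two laws agree until the last reward of the first such episode.

With probability at least $1/2$ we therefore have $N_\theta=0$ and $N_E\ge T/2$. The regret is at least $\Delta\,\mathbb E_\theta[N_E-N_\theta]\ge T/8$. $\square$
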